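\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MST}{MST}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Laws of large numbers for nearest neighbor distances in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fixed dimension $d$, the sum of the $\alpha$th powers of the nearest neighbor distances among $n$ random points of a convex body obeys a law of large numbers. We determine when this law survives as $d\to\infty$. Let the body have volume one and intrinsic volumes $V_i$, and put $L=\log\sum_i V_{d-i}n^{-i/d}$. For uniform samples and $0<\alpha\le d$, the mean of the sum exceeds its classical value by a factor of at least $\exp(c\alpha L/d)$. This is sharp, apart from the constant, when $\alpha\le1$, $d\ge4$ and $L/d$ is small. For fixed $\alpha\ne0$ and densities within a factor $e^{o(d)}$ of uniform, the law holds if and only if $L=o(d)$, a condition that can be read off from the covariance matrix of the body. When $\alpha>1$ this equivalence assumes that the diameter is at most exponential in $d$, and an example shows that no faster growth can be allowed. For isotropic bodies the condition is $d=o(\log n)$.
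\end{abstract}

\section{Introduction}

Sums of powers of nearest neighbor distances are among the basic functionals of geometric probability \cite{PY03,Wa}, and they yield widely used estimators of entropy \cite{LPS,BSY}. Their limit theory treats the dimension as fixed, although they are often applied to data with many coordinates. Here we ask how far the law of large numbers of Penrose and Yukich \cite{PY} can be extended when the dimension and the support vary with the sample size.

Let $X_1,\ldots,X_n$ be independent points of $\R^d$ with density $f$, and put $\X_n:=\{X_1,\ldots,X_n\}$. Fix $j\in\N$, assume $n>j$, and write $D(X_i,\X_n)$ for the Euclidean distance between $X_i$ and the $j$th closest of the other points. For $\alpha\ne0$ let
$$
S_{n,\alpha}:=\sum_{i=1}^n\big(n^{1/d}D(X_i,\X_n)\big)^\alpha .
$$
With $\omega_d$ the volume of the Euclidean unit ball and $I_\rho(f):=\int_{\{f>0\}}f^\rho$, define
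\begin{equation}\label{Rdef}
R_n:=\frac{S_{n,\alpha}}{n\,\gamma\,I_{1-\alpha/d}(f)},
\qquad
\gamma:=\omega_d^{-\alpha/d}\,\frac{\Gamma(j+\alpha/d)}{\Gamma(j)} .
\end{equation}
The law of large numbers is the statement $R_n\to1$. By Theorem 1 of \cite{PY}, it holds for every $\alpha>0$ if $f$ lies between two positive constants on its support and the support is a convex body, or a finite union of convex bodies. Theorem 2 of \cite{PY} covers bounded $f$ and $-d<\alpha<0$.

The proofs in \cite{PY} compare the sample near a typical point with a homogeneous Poisson process, and convexity serves only to bound a moment. In high dimension a typical nearest neighbor ball may lie almost entirely outside the support, and this comparison breaks down. We give a lower bound for the resulting error, valid for the uniform distribution on every convex body. Together with estimates in the other direction, it leads to a necessary and sufficient condition for the law of large numbers for nearly uniform densities on convex bodies, subject to a bound on the diameter when $\alpha>1$. This is Theorem \ref{crit}, our main result.

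\section{Results}

Since $R_n$ is invariant under dilations, we always take the support $K$ of $f$ to have volume one. In the limit theorems, $j$ and $\alpha$ are fixed, while $n$, $K$ and $f$ depend on $d$ and satisfy
\begin{equation}\label{regime}
d\to\infty,\qquad n\to\infty,\qquad \beta:=\sup_{x\in K}|\log f(x)|=o(d).
\end{equation}
The first result needs no convexity. It shows that under \eqref{regime}, exponentially many points are never enough.

\begin{theo}\label{any}
Let $\alpha>0$ and assume \eqref{regime}, where the sets $K$ are arbitrary Borel sets of volume one. Suppose $n^{-1/d}\to\delta_0\in(0,1]$, and put
$$
v_0:=\bigg(\frac{2}{1+\sqrt{1-\delta_0^2}}\bigg)^{1/2}>1 .
$$
Then $P[R_n\ge v_0^\alpha-\eps]\to1$ for every $\eps>0$. If the sets $K$ are balls and $\delta_0<1$, then $R_n\to v_0^\alpha$ in $L^1$.
\end{theo}

From now on $K$ is a convex body, that is, a compact convex set with nonempty interior. Its intrinsic volumes $V_0(K),\ldots,V_d(K)$ are defined by Steiner's formula
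$$
\vol\{y:\dist(y,K)\le r\}=\sum_{i=0}^d\omega_iV_{d-i}(K)r^i ;
$$
see \cite{Sch}. Here $V_0(K)=V_d(K)=1$. Set
\begin{equation}\label{Ldef}
L_n(K):=\log\sum_{i=0}^dV_{d-i}(K)\,n^{-i/d}.
\end{equation}
The sum of all the intrinsic volumes of a body is called its Wills functional. Thus $L_n(K)$ is the logarithm of the ratio of the Wills functional of $n^{1/d}K$ to its volume. The next two results are not asymptotic.

\begin{theo}\label{lower}
There is an absolute constant $c>0$ such that, for the uniform density on any convex body $K\subset\R^d$ of volume one, any $n>j$ and any $\alpha\in(0,d]$,
$$
\E R_n\ge\exp\big(c\,\alpha L_n(K)/d\big).
$$
\end{theo}

\begin{theo}\label{upper}
Given $j\in\N$ and $\eta\in(0,1/2]$, there are constants $c_0,C>0$ with the following property. Let $f$ be uniform on a convex body $K\subset\R^d$ of volume one, and put $\Delta:=\omega_d^{1/d}\diam K$. Suppose $n>j$, $\alpha>0$, $\alpha+2\le(1-\eta)d$, and
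\begin{equation}\label{small}
L_n(K)\le
\begin{cases}
c_0\,d&\text{if }\alpha\le1,\\
c_0\,d\,\Delta^{-2\alpha/(d-2)}&\text{if }\alpha>1 .
\end{cases}
\end{equation}
Then $\E R_n\le\exp\big(C\alpha L_n(K)/d\big)$.
\end{theo}

Let $\sigma_1^2,\ldots,\sigma_d^2$, with $\sigma_i>0$, be the eigenvalues of the covariance matrix of the uniform distribution on $K$. We call $K$ {\em isotropic} if they are all equal. Every convex body has an isotropic affine image of volume one.

\begin{theo}\label{crit}
Let $\alpha\ne0$ and assume \eqref{regime}, where the sets $K$ are convex bodies of volume one. If $\alpha>1$, assume also that $(\diam K)^{1/d}$ is bounded. Then the following are equivalent:
\begin{itemize}
\item[(a)] $R_n\to1$ in probability;
\item[(b)] $R_n\to1$ in $L^1$;
\item[(c)] $L_n(K)=o(d)$;
\item[(d)] $\sum_{i=1}^d\log\big(1+n^{-1/d}/\sigma_i\big)=o(d)$.
\end{itemize}
\end{theo}

\begin{coro}\label{iso}
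Let $\alpha\ne0$ and assume \eqref{regime}, where the sets $K$ are isotropic convex bodies of volume one. Then $R_n\to1$, in probability or in $L^1$, if and only if $d=o(\log n)$.
\end{coro}

The same criterion governs the total length $\MST(\X_n)$ of the Euclidean minimal spanning tree, with no restriction on the diameter.

\begin{coro}\label{mst}
Assume \eqref{regime}, where the sets $K$ are convex bodies of volume one. Then $\MST(\X_n)/(\omega_d^{-1/d}n^{1-1/d})\to1$ in probability if and only if $L_n(K)=o(d)$.
\end{coro}

Lastly, the bound on the diameter in Theorem \ref{crit} is the best possible for each $\alpha>1$.

\begin{theo}\label{cone}
Let $\alpha>1$, and let $h=h(d)$ satisfy $h^{1/d}\to\infty$. For large $d$ there are convex bodies $K\subset\R^d$ of volume one and diameter at most $2h$, and sample sizes $n\to\infty$, such that $L_n(K)=o(d)$ but, for the uniform density, $R_n$ is not bounded in probability.
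\end{theo}

{\em Remarks.}

(i) {\em Earlier work.} For fixed $d$, the constant in \eqref{Rdef} appears in \cite{EJS,Wa}. Later work on nearest neighbor entropy estimators gives bias bounds under smoothness assumptions \cite{BSY,JGH} and, for Shannon entropy, an exact tail condition for consistency \cite{DG}. These results also fix $d$. Growing dimension with fixed $n$ is studied in \cite{BGRS}. The constant in Corollary \ref{mst} agrees with the one found by Bertsimas and van Ryzin \cite{BvR} for the cube, by letting first $n$ and then $d$ tend to infinity. We know of no earlier criterion for the joint limit on general convex bodies. The calculation for the ball in Theorem \ref{any} is a spherical cap estimate of the kind used by Shannon \cite{Sha}.

(ii) {\em Boxes.} If $K$ is a box with sides $b_1,\ldots,b_d$, then $L_n(K)=\sum_i\log(1+n^{-1/d}/b_i)$. Consider uniform points in the unit cube, with $n^{1/d}\to\infty$ and $n^{1/d}=o(d)$. The law of large numbers holds. However, $L_n(K)\to\infty$, so \eqref{union} and Lemma \ref{key} below show that $n\omega_dD(X_1,\X_n)^d\to\infty$ in probability, whereas the Poisson approximation predicts a Gamma limit. The law therefore persists in a range where that approximation is false.

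(iii) {\em Rates.} For uniform samples from isotropic bodies, Lemma \ref{cov} gives $L_n(K)\le Cdn^{-1/d}$. By Theorems \ref{lower} and \ref{upper}, for fixed $\alpha>0$ we then have $\E R_n=1+O(n^{-1/d})$ as $d$ and $n^{1/d}$ tend to infinity, and the cube attains this order. The error in the usual estimate of the R\'enyi entropy of order $1-\alpha/d$ is $(d/\alpha)\log R_n$. Under the hypotheses of Theorem \ref{upper}, the corresponding quantity $(d/\alpha)\log\E R_n$ has exact order $L_n(K)$.

(iv) {\em The geometric estimate.} Theorem \ref{lower} rests on Lemma \ref{key}, an upper bound for the average local conductance of the ball walk in $K$. Kannan, Lov\'asz and Simonovits \cite{KLS97} bound this quantity from below using the surface area, which is informative when it is close to one. We need it when it may be exponentially small in $d$. Mourtada \cite{Mo} determines the logarithm of the Wills functional up to a constant factor, and Paouris and Pathak \cite{PP} bound $V_k$, in a suitable position, optimally up to a factor $C^k$. Estimates of that precision do not decide whether $L_n(K)=o(d)$.

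(v) {\em Condition (d).} To prove that (d) implies (c) we use the thin-shell theorem of Klartag and Lehec \cite{KL2}. Some deep input is unavoidable. If there were isotropic bodies of volume one with $\sigma_1\to\infty$, then (d) would hold with $n=2^d$, while (a) would fail by Theorem \ref{any}. So Theorem \ref{crit} implies the affirmative answer to Bourgain's slicing problem, first obtained in \cite{KL1}. The proofs of Theorems \ref{any}--\ref{upper} and \ref{cone}, of Corollary \ref{mst}, and of the equivalence of (a), (b) and (c) use only classical tools.

\section{Proofs}

The letters $c$ and $C$ stand for positive constants, not always the same, which are absolute except where we say otherwise. Write
$$
a:=\alpha/d,\qquad\delta:=n^{-1/d},\qquad L:=L_n(K).
$$
The symbols $|\cdot|$ and $\dist$ refer to the Euclidean norm. We also use the norm $\|x\|:=\omega_d^{1/d}|x|$, whose ball $B_t:=\{x:\|x\|\le t\}$ has volume $t^d$. Recall that
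\begin{equation}\label{omega}
4/d\le\omega_d^{2/d}\le2\pi e/d .
\end{equation}
Put $T_i:=\omega_d^{1/d}D(X_i,\X_n)$ and $Z_i:=T_i/\delta$. Then
\begin{equation}\label{RZ}
R_n=\frac{\Gamma(j)}{\Gamma(j+a)\,\E[f(X_1)^{-a}]}\cdot\frac1n\sum_{i=1}^nZ_i^\alpha ,
\end{equation}
and the first factor tends to one under \eqref{regime}.

Let $U$ be the integral of $f$ over $X_1+B_{T_1}$. Given $X_1$, it is distributed as the $j$th smallest of $n-1$ independent uniform variables on $[0,1]$. So $U$ is independent of $X_1$ and has the Beta$(j,n-j)$ distribution, with mean $j/n$. This standard fact is used in a similar way in \cite{DG}.

For $x\in\R^d$ and $t>0$, define
$$
p_t(x):=t^{-d}\vol\big(K\cap(x+B_t)\big).
$$
If $K$ is convex, then $p_t$ is log-concave, and for $x\in K$ the number $p_t(x)$ is nonincreasing in $t$. For any $K$, a union bound over $X_2,\ldots,X_n$ gives
\begin{equation}\label{union}
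P[T_1\le t]\le e^{2\beta}\,n\,t^d\int_Kp_t .
\end{equation}

{\em Proof of Theorem \ref{any}.} The function $\phi(t):=t\sqrt{1-t^2/4}$ increases from $0$ to $1$ on $[0,\sqrt2]$, and $\phi(v_0\delta_0)=\delta_0$. By Riesz's rearrangement inequality \cite[Theorem 3.7]{LL}, the measure of $\{(x,y)\in K^2:x-y\in B_t\}$ does not decrease if $K$ is replaced by $B_1$. For $\|z\|\le2$, the set $B_1\cap(z+B_1)$ lies in a translate of $B_r$ with $r^2=1-\|z\|^2/4$. Hence, for $t\le\sqrt2$,
$$
t^d\int_Kp_t\le\int_{B_t}\big(1-\|z\|^2/4\big)^{d/2}dz\le d\,t\,\phi(t)^{d-1}.
$$
By \eqref{union}, $P[T_1\le t]\to0$ for each fixed $t<v_0\delta_0$. The proportion of indices $i$ with $T_i\le t$ therefore tends to zero in probability, and \eqref{RZ} gives the first assertion.

Now let $K=B_1$ and $\delta_0<1$, and fix $t\in(v_0\delta_0,\sqrt2)$. As $p_t$ is radial and log-concave, its minimum on $K$ is taken where $\|x\|=1$. For such $x$, the set $K\cap(x+B_t)$ contains a circular cone with apex $x$, height $t^2/2$ and base radius $\phi(t)$, measured in $\|\cdot\|$. Its volume is
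$$
\frac{\omega_{d-1}t^2}{2d\,\omega_d}\,\phi(t)^{d-1}=e^{o(d)}\phi(t)^d .
$$
Markov's inequality for $U$ now gives $P[T_1>t]\le e^{o(d)}/(n\phi(t)^d)\to0$. Thus $Z_1\to v_0$ in probability. Since $Z_1\le2/\delta$, we have $Z_1^\alpha\to v_0^\alpha$ in $L^1$, and the result follows from \eqref{RZ}. \qed

In the rest of the paper $K$ is a convex body of volume one, with surface area $A$. For any nonempty compact convex set $K'$, Steiner's formula gives Hadwiger's identity \cite{Ha}:
\begin{equation}\label{had}
w_{K'}(t):=\sum_{i=0}^dV_{d-i}(K')t^i=\int_{\R^d}\exp\big(-\pi\dist(y,K')^2/t^2\big)\,dy .
\end{equation}
Write $w:=w_K$ and $\lambda:=\log w$. Then $\lambda$ is increasing, $\lambda(0)=0$ and $\lambda(\delta)=L$.

\begin{lemm}\label{wills}
For $t>0$ and $v\ge1$,
\begin{gather}
\lambda(vt)\le v^2\lambda(t),\qquad w(vt)-1\le v^d(w(t)-1),\label{scale}\\
\vol(K+B_t)-1\le e^d(w(t)-1).\label{par}
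\end{gather}
In particular $\vol(K+B_t)\le e^dw(t)$. Also $\lambda(t)\le CAt$ whenever $At\le1$.
\end{lemm}

{\em Proof.} The function $(y,s)\mapsto\dist(y,K)^2/s$ is convex on $\R^d\times(0,\infty)$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, $s\mapsto\lambda(\sqrt s)$ is concave. This gives the first part of \eqref{scale}. The second holds because $w-1$ is a polynomial of degree $d$ with nonnegative coefficients. By \eqref{omega}, the integrand defining $w(t)$ is at least $e^{-\pi d/4}$ on $K+B_t$, and \eqref{par} follows.

By the Brunn--Minkowski inequality, $\log\vol\{y:\dist(y,K)\le r\}$ is concave in $r$, so it is at most $Ar$. Let $\rho$ be a positive random variable with $P[\rho>r]=e^{-\pi r^2}$. If $At\le1$, then \eqref{had} and Jensen's inequality give $w(t)\le\E e^{At\rho}\le(\E e^\rho)^{At}$. \qed

The next lemma is the main step towards the lower bound.

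\begin{lemm}\label{key}
For all $t>0$ we have $\int_Kp_t\le e^{-c\lambda(t)}$.
\end{lemm}

{\em Proof.} We first show that every nonempty compact convex set $K'\subset K$ satisfies
\begin{equation}\label{sub}
w_{K'}(t)\ge\vol(K')^2\,w(t/4).
\end{equation}
Berwald's inequality \cite{Be} says that, for a nonnegative concave function $\psi$ on a convex body $J\subset\R^k$, the quantity
$$
\bigg(\binom{k+q}{k}\frac1{\vol_k(J)}\int_J\psi^q\bigg)^{1/q}
$$
is nonincreasing in $q>0$. Let $1\le i\le d-1$, let $F$ be a subspace of dimension $k=d-i$, and let $J$ and $J'$ be the orthogonal projections of $K$ and $K'$ on $F$. For $x\in J$ put $g(x):=\vol_i(K\cap(x+F^\perp))$. Then $\int_Jg=1$, and $g^{1/i}$ is concave. Comparing $q=i$ with $q=2i$ gives
$$
\vol_k(J)\int_Jg^2\le\binom{k+i}{k}^2\Big/\binom{k+2i}{k}\le\binom{2i}{i}\le4^i .
$$
By the Cauchy--Schwarz inequality,
$$
\vol(K')^2\le\Big(\int_{J'}g\Big)^2\le4^i\,\frac{\vol_k(J')}{\vol_k(J)} .
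$$
Kubota's formula \cite{Sch} expresses $V_k$ as a constant multiple of the mean volume of the $k$-dimensional projections. Hence $V_{d-i}(K')\ge4^{-i}\vol(K')^2V_{d-i}(K)$. This is also true for $i=0$ and $i=d$, and \eqref{sub} follows.

Next put $s:=t/3$, let $G$ have the Gaussian density $\varphi(z):=s^{-d}e^{-\pi|z|^2/s^2}$, and let $\tilde p(y):=P[y+G\in K]$. The function $\tilde p$ is a log-concave probability density bounded by one. For all $x$ and $y$, the Cauchy--Schwarz inequality gives
$$
\tilde p(x)^2\le\tilde p(y)\int_{\R^d}\frac{\varphi(z-x)^2}{\varphi(z-y)}\,dz=\tilde p(y)\,e^{2\pi|x-y|^2/s^2}.
$$
Let $\eps>0$ and $K':=\{x\in K:\tilde p(x)\ge\eps\}$. If this convex set is nonempty, take $x$ to be its closest point to $y$ and integrate over $y$. Using \eqref{sub}, \eqref{scale} and $12\sqrt2<17$, we get
$$
1\ge\eps^2w_{K'}(s/\sqrt2)\ge\eps^2\vol(K')^2w(t/17)\ge\eps^2\vol(K')^2e^{\lambda(t)/289}.
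$$
With $\eps:=e^{-\lambda(t)/1156}$ this says that $\vol(K')\le\eps$. Hence $\int_K\tilde p\le2\eps$.

For $x\in K$, the fraction of the sphere of radius $r$ about $x$ that lies in $K$ is nonincreasing in $r$. Given that $G\in B_t$, the norm of $G$ is stochastically smaller than that of a uniform point of $B_t$. Therefore $\tilde p(x)\ge P[G\in B_t]\,p_t(x)$. Since $\E|G|^2=ds^2/(2\pi)$, Markov's inequality and \eqref{omega} give $P[G\notin B_t]\le e/9<1/2$. Thus
\begin{equation}\label{big}
\int_Kp_t\le4e^{-\lambda(t)/1156}.
\end{equation}

It remains to treat bounded values of $\lambda(t)$. Let $K_r$ be the set of centers of Euclidean balls of radius $r$ contained in $K$, and let $K^u:=\{y:\dist(y,K)\le u\}$. By convexity, $uK_r+rK^u\subset(u+r)K$. The Brunn--Minkowski inequality gives $\vol(K_r)^u\vol(K^u)^r\le1$, and letting $u\downarrow0$ yields $\vol(K_r)\le e^{-Ar}$.

Take $r=t/8$. Each $x\in K\setminus K_r$ lies within distance $r$ of a supporting hyperplane of $K$. Hyperplane sections of $B_t$ have volume at most $\omega_{d-1}\omega_d^{-(d-1)/d}t^{d-1}\le\sqrt e\,t^{d-1}$. So for such $x$ we have $1-p_t(x)\ge1/2-\sqrt e/8\ge1/4$. With the last part of Lemma \ref{wills}, this shows that
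$$
1-\int_Kp_t\ge\tfrac14\big(1-e^{-At/8}\big)\ge c\min(\lambda(t),1).
$$
Use this bound if $\lambda(t)\le2312\log4$, and \eqref{big} otherwise. \qed

For $x\in K$ and $u>0$, let $\tau(x,u)$ be the least $t$ for which $\vol(K\cap(x+B_t))\ge\min(u,1)$. This volume is continuous in $t$, and strictly increasing until it reaches one. It follows that
\begin{equation}\label{Ttau}
T_1\le\tau(X_1,e^\beta U),
\end{equation}
with equality when $f$ is uniform.

\medskip
{\em Proof of Theorem \ref{lower}.} Let $U'$ be independent of $X_1$ with the Beta$(j+a,n-j)$ distribution, and put
$$
\Theta:=(U')^{1/d},\qquad\zeta:=\tau(X_1,U')/\Theta .
$$
The law of $U'$ is that of $U$ weighted by $U^a$. So \eqref{RZ} and the equality in \eqref{Ttau} give
\begin{equation}\label{mean}
\E R_n=g_n\,\E\zeta^\alpha,\qquad g_n:=\frac{n^a\Gamma(n)}{\Gamma(n+a)} .
\end{equation}
Since $0<a\le1$, log-convexity of $\Gamma$ gives $1\le g_n\le(1+a/n)^{1-a}\le e^{a/n}$.

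By definition, $\zeta^d=1/p_{\zeta\Theta}(X_1)\ge1$. On the event $U'\ge1/n$ we therefore have $\zeta\Theta\ge\delta$, and so $\zeta^d\ge1/p_\delta(X_1)$. This event is independent of $X_1$, and its probability is at least $P[U\ge1/n]\ge(1-1/n)^{n-1}\ge1/e$. By Jensen's inequality, used twice, and Lemma \ref{key},
$$
\log\E R_n\ge a\,\E\log\zeta^d\ge\frac ae\int_K\log\frac1{p_\delta}\ge-\frac ae\log\int_Kp_\delta\ge caL .
$$
\qed

The upper bounds require two further lemmas.

\begin{lemm}\label{neg}
For $t>0$ and $0<b<1$,
$$
\int_Kp_t^{-b}\le w\Big(t\sqrt{2/(1-b)}\Big),\qquad\int_Kp_t^{-1}\le\vol(K+B_t).
$$
\end{lemm}

{\em Proof.} Let $X$ and $Y$ be independent and uniform on $K$ and $B_t$ respectively, so that $X+Y$ has density $p_t$. For $0<b\le1$ the function $p_t^{-b}$ is convex, and $\E Y=0$. Hence
$$
\E[p_t(X)^{-b}]\le\E[p_t(X+Y)^{-b}]=\int_{\{p_t>0\}}p_t^{1-b}.
$$
The case $b=1$ is the second assertion.

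A cap of the Euclidean unit ball at distance $h\le1$ from the center lies in a ball of radius $\sqrt{1-h^2}$, so its relative volume is at most $e^{-dh^2/2}$. Separating $y$ from $K$ by a hyperplane and using \eqref{omega}, we get $p_t(y)\le\exp(-2\dist(y,K)^2/t^2)$. The first assertion now follows from \eqref{had}. \qed

\begin{lemm}\label{tail}
Let $\Delta:=\omega_d^{1/d}\diam K$. For $x\in K$ and $u,s>0$ we have $\tau(x,u)\le\Delta u^{1/d}$, and
\begin{equation}\label{tube}
\int_K\tau(y,u)\,{\bf1}\{\tau(y,u)\ge s\}\,dy\le2(4e)^d\,u\,s^{1-d}\,w(s).
\end{equation}
\end{lemm}

{\em Proof.} We have $K\subset x+B_\Delta$, which settles the first assertion for $u\ge1$. For $u<1$, the set $x+u^{1/d}(K-x)$ has volume $u$ and lies in both $K$ and $x+B_{\Delta u^{1/d}}$.

For \eqref{tube}, measure distances in $\|\cdot\|$. The function $\tau:=\tau(\cdot,u)$ is $1$-Lipschitz, so $\{\tau\ge s\}$ is compact. Choose $x_1,x_2,\ldots$ successively, writing $\tau_k:=\tau(x_k)$, so that $x_k$ maximizes $\tau$ over the part of $\{\tau\ge s\}$ outside the open balls of radius $\tau_l$ about $x_l$, $l<k$. The points are $s$-separated, so the process stops, and the balls then cover $\{\tau\ge s\}$. The part first covered at step $k$ has volume at most $u$, and $\tau\le\tau_k$ there. So the integral is at most $u\sum_k\tau_k$.

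The open balls of radius $\tau_k/2$ about the points $x_k$ are disjoint. By the minimality in the definition of $\tau$, the body $K$ contains a segment of length $\tau_k$ starting at $x_k$. On this segment, center open balls of radius $s/4$ at the distances $0,s/2,s,\ldots$ from $x_k$ that do not exceed $\tau_k/4$. There are at least $\tau_k/(2s)$ of them. They are disjoint, they lie in $K+B_s$, and they lie in the open ball of radius $\tau_k/2$ about $x_k$. Therefore
$$
\sum_k\frac{\tau_k}{2s}\Big(\frac s4\Big)^d\le\vol(K+B_s)\le e^dw(s),
$$
which proves \eqref{tube}. \qed

{\em Proof of Theorem \ref{upper}.} In this proof constants may depend on $j$ and $\eta$. We keep the notation of \eqref{mean}. The hypotheses imply $d\ge3$, and $\Delta\ge1$ since $K$ lies in a translate of $B_\Delta$. Put
$$
M:=e^{2/\eta},\qquad N:=\sqrt{d/L},\qquad c_0:=\min(M^{-2},e^{-18}).
$$
Then $N\ge M\ge4e^2$. Since $\E\max(1,nU')\le j+2$, the second part of \eqref{scale} gives
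\begin{equation}\label{av}
\E w(v\Theta)-1\le(j+2)\big(w(v\delta)-1\big),\qquad v>0 .
\end{equation}
Note also that $\zeta>v$ if and only if $p_{v\Theta}(X_1)<v^{-d}$. We estimate the three terms in
\begin{equation}\label{three}
\E\zeta^\alpha=\E\min(\zeta,M)^\alpha+\int_M^N\alpha v^{\alpha-1}P[\zeta>v]\,dv+\int_N^\infty\alpha v^{\alpha-1}P[\zeta>v]\,dv .
\end{equation}

Whether or not $\zeta\le M$, we have $\min(\zeta,M)^d\le1/p_{M\Theta}(X_1)$. Put $b:=1-\eta\ge\max(a,1/2)$ and $M':=M\sqrt{2/\eta}$. By Jensen's inequality, Lemma \ref{neg}, \eqref{av} and \eqref{scale}, the first term is at most
$$
\big(\E w(M'\Theta)\big)^{a/b}\le w(M'\delta)^{(j+2)a/b}\le e^{CaL}.
$$

For $2\le v\le N$ we have $\lambda(v\delta)\le v^2L\le d$, and so $w(v\delta)-1\le v^2Le^d$. Apply Markov's inequality to the nonnegative variable $1/p_{v\Theta}(X_1)-1$. By Lemma \ref{neg}, \eqref{par} and \eqref{av},
\begin{equation}\label{zt}
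P[\zeta>v]\le\frac{(j+2)e^d(w(v\delta)-1)}{v^d-1}\le Ce^{2d}Lv^{2-d}.
\end{equation}
The second term in \eqref{three} is therefore at most
$$
C\alpha e^{2d}L\int_M^\infty v^{-1-\eta d}dv=CaL/\eta .
$$

If $\alpha\le1$, the third term is at most $\alpha\E[\zeta{\bf1}\{\zeta\ge N\}]$. Use \eqref{tube} with $u=U'$ and $s=N\Theta$, then \eqref{av} and $w(N\delta)\le e^d$. This bounds the term by
$$
C\alpha(4e^2)^dN^{1-d}\le C\alpha(4e^2)^3N^{-2}=C(4e^2)^3aL .
$$
If $\alpha>1$, we use $\zeta\le\Delta$ instead. By \eqref{zt} and \eqref{small}, the third term is at most
$$
\Delta^\alpha P[\zeta>N]\le Ce^{2d}L\,c_0^{(d-2)/2}\le CLe^{-d}\le CaL .
$$

Thus $\E\zeta^\alpha\le e^{CaL}$. Finally $L\ge\log(1+1/n)\ge1/(2n)$, so $g_n\le e^{2aL}$, and \eqref{mean} completes the proof. \qed

To relate $\lambda$ to the covariance matrix we use the thin-shell theorem \cite[Theorem 1.1]{KL2}: if $\tilde X$ is a log-concave random vector in $\R^\ell$ with mean zero and identity covariance, then
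\begin{equation}\label{shell}
{\rm Var}\big(|\tilde X|^2\big)\le C\ell .
\end{equation}
The idea of using \eqref{shell} to control the covariance determinant under exponential tilting is due to Eldan and Klartag \cite{EK}. Treating the integrand of \eqref{had} as a log-concave density follows \cite{LMNPT}. Put $\log_+:=\max(\log,0)$ and
$$
\Psi(t):=\sum_{i=1}^d\log_+(t/\sigma_i).
$$

\begin{lemm}\label{cov}
For all $t,M>0$ we have $\Psi(t/5)\le\lambda(t)\le2\Psi(Mt)+Cd/M$.
\end{lemm}

{\em Proof.} Let $X$ be uniform on $K$, and translate $K$ so that $\E X=0$.

For the lower bound, let $F$ be spanned by the eigenvectors of the covariance matrix with $\sigma_i<t/5$, let $k:=\dim F$, and let $J$ be the projection of $K$ on $F^\perp$. The integral of $\exp(-\pi\dist(y,K)^2/t^2)$ over a translate of $F$ that meets $K$ is at least $t^k$. So $w(t)\ge t^k\vol_{d-k}(J)$. The differential entropy of $X$ is zero. Entropy is subadditive, and it is maximized by the uniform law for given support and by the Gaussian law for given covariance. Hence
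$$
0\le\log\vol_{d-k}(J)+\sum_{i:\,\sigma_i<t/5}\log\big(\sqrt{2\pi e}\,\sigma_i\big).
$$
Since $\sqrt{2\pi e}<5$, the lower bound follows.

For the upper bound, put $\Lambda(\theta):=\log\E e^{\langle\theta,X\rangle}$. Let $\mu_\theta$ be the log-concave law on $K$ with density $e^{\langle\theta,x\rangle-\Lambda(\theta)}$. Its mean is $\nabla\Lambda(\theta)\in K$, and its covariance is $\Sigma(\theta):=\nabla^2\Lambda(\theta)$. Set
$$
Q(\theta):=\langle\nabla\Lambda(\theta),\theta\rangle=\int_0^1\langle\Sigma(u\theta)\theta,\theta\rangle\,du .
$$
Fix $r>0$. Let $k(r)$ be the number of $i$ with $\sigma_i<r$, and let $\nu(\theta)$ be the number of eigenvalues of $\Sigma(\theta)$ below $r^2/2$. We claim that
\begin{equation}\label{count}
\nu(\theta)\le k(r)+CQ(\theta).
\end{equation}

To see this, intersect the span of the eigenvectors counted by $\nu(\theta)$ with the span of the eigenvectors of $\Sigma(0)$ having $\sigma_i\ge r$. This gives a subspace of dimension $\ell\ge\nu(\theta)-k(r)$, and we may assume $\ell\ge1$. Let $X_u$ have law $\mu_{u\theta}$. Let $\psi(u)$ be the logarithm of the determinant of the covariance of its projection on this subspace. Then $\psi(0)-\psi(1)\ge\ell\log2$. Differentiation gives
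$$
\psi'(u)={\rm Cov}\big(|\tilde X_u|^2,\langle X_u,\theta\rangle\big),
$$
where $\tilde X_u$ is the projection, affinely normalized to have mean zero and identity covariance. By \eqref{shell}, $\psi'(u)^2\le C\ell\,\langle\Sigma(u\theta)\theta,\theta\rangle$. Integrating, we get $(\ell\log2)^2\le C\ell Q(\theta)$, which proves \eqref{count}.

Now fix $s>0$, and let $Y$ have density proportional to $\exp(-\dist(y,K)^2/(2s^2))$. Let $\Pi(y)$ be the closest point of $K$ to $y$, and put $\xi(y):=(y-\Pi(y))/s$. The map $y\mapsto y-\Pi(y)$ is $1$-Lipschitz and is the gradient of the convex function $\dist(y,K)^2/2$. So its derivative $H(y)$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For any Lipschitz vector field $\Phi$, integration by parts gives
$$
\E\langle\Phi(Y),\xi(Y)\rangle=s\,\E\,{\rm div}\,\Phi(Y).
$$
Take $\Phi(y)$ to be $\xi(y)$, $y$ and $\nabla\Lambda(\xi(y)/r)$ in turn. Writing $\xi=\xi(Y)$, $H=H(Y)$ and $\theta=\xi/r$, we obtain
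$$
m(s):=\E|\xi|^2=\E\tr H,\qquad\E\langle Y,\xi\rangle=sd,\qquad\E Q(\theta)=r^{-2}\,\E\tr\big(\Sigma(\theta)H\big).
$$
Every $x\in K$ satisfies $\langle x,\xi\rangle\le\langle\Pi(Y),\xi\rangle\le\langle Y,\xi\rangle$. Taking $x=\nabla\Lambda(\theta)$ shows that $\E Q(\theta)\le sd/r$. As the eigenvalues of $H$ lie in $[0,1]$, we also have $\tr(\Sigma(\theta)H)\ge(r^2/2)(\tr H-\nu(\theta))$. With \eqref{count}, these bounds give
$$
m(s)\le\E\nu(\theta)+2\,\E Q(\theta)\le k(r)+Csd/r .
$$
By \eqref{had}, $m(s)/s$ is the derivative of $s\mapsto\lambda(\sqrt{2\pi}\,s)$. Choosing $r=M\sqrt{st}$ for each $s$, we conclude that
$$
\lambda(t)\le\int_0^tm(s)\frac{ds}s\le2\int_0^{Mt}k(r)\frac{dr}r+\frac{Cd}M=2\Psi(Mt)+\frac{Cd}M .
$$
\qed

{\em Proof of Theorem \ref{crit}.} For $x\ge0$ and $M\ge1$,
$$
M^{-1}\log_+(Mx)\le\log(1+x)\le M^{-1}+\log_+(Mx).
$$
So (d) holds if and only if $\Psi(M\delta)=o(d)$ for every fixed $M\ge1$. By Lemma \ref{cov} and \eqref{scale}, $\Psi(M\delta)\le25M^2L$ and $L\le2\Psi(M\delta)+Cd/M$. Hence (c) and (d) are equivalent. Clearly (b) implies (a).

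By \eqref{union}, $P[Z_1\le v]\le e^{2\beta}v^d$ for all $v>0$. This tends to zero for each $v<1$. It also shows that, when $\alpha<0$, the moments $\E Z_1^{2\alpha}$ are bounded for large $d$, so that the variables $Z_1^\alpha$ are uniformly integrable.

Suppose (c) fails, and pass to a subsequence on which $L\ge\eps d$ for some $\eps>0$. Let $c$ be the constant of Lemma \ref{key}, and put $v:=e^{c\eps/2}>1$. By that lemma and \eqref{union},
\begin{equation}\label{fail}
P[Z_1\le v]\le e^{2\beta}v^de^{-cL}\to0 .
\end{equation}
If $\alpha>0$, then \eqref{RZ} shows that $P[R_n>(1+v^\alpha)/2]\to1$. If $\alpha<0$, uniform integrability gives $\limsup\E R_n\le v^\alpha<1$, which contradicts (a) by Fatou's lemma. So (a) implies (c).

Finally assume (c), and fix $v>1$. If $Z_1>v$, then $nU\ge e^{-\beta}v^dp_{v\delta}(X_1)$. Take square roots and apply Markov's inequality. By the independence of $U$ and $X_1$, and Lemma \ref{neg} with $b=1/2$,
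\begin{equation}\label{up}
P[Z_1>v]\le\sqrt j\,e^{3\beta/2}v^{-d/2}w(2v\delta)\le v^{-d/2}e^{o(d)} .
\end{equation}
Thus $Z_1\to1$ in probability. By \eqref{RZ}, (b) will follow once the variables $Z_1^\alpha$ are shown to be uniformly integrable. For $\alpha<0$ this was done above. For $0<\alpha\le1$, use \eqref{Ttau} and \eqref{tube} with $s=12\delta$ to get
$$
\E[Z_1{\bf1}\{Z_1\ge12\}]\le24j\,e^{2\beta}(e/3)^de^{144L}\to0 .
$$
For $\alpha>1$, \eqref{Ttau} and Lemma \ref{tail} give $Z_1\le\Delta(e^\beta nU)^{1/d}$. By the assumption on the diameter, there is a constant $C_1$, not depending on $d$, such that $\E Z_1^{2\alpha}\le C_1^d$ for large $d$. By \eqref{up} and the Cauchy--Schwarz inequality, $\E[Z_1^\alpha{\bf1}\{Z_1>v\}]\to0$ for a sufficiently large fixed $v$. \qed

{\em Proof of Corollary \ref{iso}.} Let $\sigma$ be the common value of the $\sigma_i$. The Gaussian entropy bound gives $\sigma\ge(2\pi e)^{-1/2}$, and the slicing theorem \cite{KL1} states that $\sigma\le C$. Also $K$ lies in a Euclidean ball of radius $(d+1)\sigma$, by \cite[Theorem 4.1]{KLS95}. So Theorem \ref{crit} applies for every $\alpha\ne0$, and (d) says that $n^{-1/d}\to0$. \qed

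{\em Proof of Corollary \ref{mst}.} Take $j=1$ and measure lengths in $\|\cdot\|$, so that the normalization becomes $n\delta$. Root the tree at a point with the least $T_i$. The edge from any other point $X_i$ to its parent has length at least $T_i$, so the tree has length at least $(1-1/n)\sum_iT_i$. If $L\ne o(d)$, then \eqref{fail} rules out convergence to one. If $L=o(d)$, then Theorem \ref{crit} with $\alpha=1$ gives the required lower bound.

For the upper bound, assume $L=o(d)$, fix $\eps\in(0,1)$ and put $m:=\lceil\eps n\rceil$. By \eqref{scale}, $L_{m+1}(K)\le\eps^{-2/d}L=o(d)$. Join each $X_i$ with $i>m$ to the closest point of $\X_m$. By the proof of Theorem \ref{crit} for sample size $m+1$, the length of such an edge, divided by $\delta$, tends to one in $L^1$.

It remains to connect $\X_m$. A maximal $8\delta$-separated subset of $K$ has at most
$$
\vol(K+B_{4\delta})/(4\delta)^d\le n(e/4)^de^{16L}=o(n)
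$$
points. The closed balls of radius $8\delta$ about them cover the connected set $K$. So the union of this subset with $\X_m$ has a spanning tree whose edges have length at most $16\delta$. Going around that tree and skipping the added points gives a path through $\X_m$ of length at most $32(\eps+o(1))n\delta$. Since $\eps$ is arbitrary, the result follows. \qed

{\em Proof of Theorem \ref{cone}.} Fix $\kappa\in(1,\alpha)$, and put $n:=\lceil h^\kappa\rceil$ and $b:=(d/h)^{1/(d-1)}$. Let $K$ be the pyramid with apex at the origin and base $\{h\}\times[0,b]^{d-1}$. It has volume one, and diameter at most $2h$ for large $d$. It lies in the box $[0,h]\times[0,b]^{d-1}$, so by \eqref{had},
$$
e^L\le(h+\delta)(b+\delta)^{d-1}=d\,(1+\delta/h)(1+\delta/b)^{d-1}.
$$
Since $\delta/b\le h^{1/(d-1)-\kappa/d}\to0$, we have $L=o(d)$.

The part of $K$ with first coordinate at most $hu^{1/d}$ has volume $u$, for $u\le1$. So with probability $(1-2/n)^{n-1}\to e^{-2}$, one sample point has first coordinate at most $h\delta$ and all the others have first coordinate greater than $2^{1/d}h\delta$. That point is then at distance at least $h\delta/(2d)$ from the rest. On this event, \eqref{RZ} and \eqref{omega} give
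$$
R_n\ge(1+o(1))\,n^{-1}\big(h\,d^{-3/2}\big)^\alpha ,
$$
which tends to infinity because $\alpha>\kappa$. \qed

\begin{thebibliography}{99}

\bibitem{BSY} Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. {\em Ann. Statist.} {\bf 47}, 288--318.

\bibitem{BvR} Bertsimas, D. J. and van Ryzin, G. (1990). An asymptotic determination of the minimum spanning tree and minimum matching constants in geometrical probability. {\em Oper. Res. Lett.} {\bf 9}, 223--231.

\bibitem{Be} Berwald, L. (1947). Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen. {\em Acta Math.} {\bf 79}, 17--37.

\bibitem{BGRS} Beyer, K., Goldstein, J., Ramakrishnan, R. and Shaft, U. (1999). When is ``nearest neighbor'' meaningful? In {\em Database Theory, ICDT'99}, 217--235. Springer.

\bibitem{DG} Devroye, L. and Gy\"orfi, L. (2021). On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.

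\bibitem{EK} Eldan, R. and Klartag, B. (2011). Approximately Gaussian marginals and the hyperplane conjecture. {\em Contemp. Math.} {\bf 545}, 55--68.

\bibitem{EJS} Evans, D., Jones, A. J. and Schmidt, W. M. (2002). Asymptotic moments of near-neighbour distance distributions. {\em Proc. R. Soc. Lond. A} {\bf 458}, 2839--2849.

\bibitem{Ha} Hadwiger, H. (1975). Das Wills'sche Funktional. {\em Monatsh. Math.} {\bf 79}, 213--221.

\bibitem{JGH} Jiao, J., Gao, W. and Han, Y. (2017). The nearest neighbor information estimator is adaptively near minimax rate-optimal. arXiv:1711.08824.

\bibitem{KLS95} Kannan, R., Lov\'asz, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. {\em Discrete Comput. Geom.} {\bf 13}, 541--559.

\bibitem{KLS97} Kannan, R., Lov\'asz, L. and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. {\em Random Structures Algorithms} {\bf 11}, 1--50.

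\bibitem{KL1} Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. {\em Geom. Funct. Anal.} {\bf 35}.

\bibitem{KL2} Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

\bibitem{LPS} Leonenko, N., Pronzato, L. and Savani, V. (2008). A class of R\'enyi information estimators for multidimensional densities. {\em Ann. Statist.} {\bf 36}, 2153--2182.

\bibitem{LL} Lieb, E. H. and Loss, M. (2001). {\em Analysis}, 2nd ed. American Mathematical Society.

\bibitem{LMNPT} Lotz, M., McCoy, M. B., Nourdin, I., Peccati, G. and Tropp, J. A. (2020). Concentration of the intrinsic volumes of a convex body. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 2266}. Springer.

\bibitem{Mo} Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

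\bibitem{PP} Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

\bibitem{PY03} Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. {\em Ann. Appl. Probab.} {\bf 13}, 277--303.

\bibitem{PY} Penrose, M. D. and Yukich, J. E. (2009). Laws of large numbers and nearest neighbor distances. arXiv:0911.0331.

\bibitem{Sch} Schneider, R. (2014). {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

\bibitem{Sha} Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. {\em Bell System Tech. J.} {\bf 38}, 611--656.

\bibitem{Wa} Wade, A. R. (2007). Explicit laws of large numbers for random nearest-neighbour-type graphs. {\em Adv. Appl. Probab.} {\bf 39}, 326--342.

\end{thebibliography}

\end{document}
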